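\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\e}{{\bf e}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bt}{{\bf t}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bz}{{\bf 0}}

\title{The noise needed to hide influential nodes in a social network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bipartite social network in which $k$ planted influencers reach
nearly all of $k^\gamma$ receivers, while $k^{1+o(1)}$ other senders have random
arcs of density $\kappa/k$. We ask whether the influencers can choose their own
arcs so as to escape detection. Exhaustive search finds them for every $\kappa$.
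For convex relaxation, we prove that there is a sharp threshold. It is a step
function of $\gamma$ whose values $1,\,2,\,3.117\ldots$ are the sifting limits of
Selberg's model problem in sieve theory. Below the threshold, a semidefinite
program of polynomial size recovers the influencers exactly, whatever arcs they
choose, as long as each keeps enough receivers of its own. Above it, the Lasserre
hierarchy fails up to degree $k^{\Omega(1)}$, and the influencers can make the
network look purely random to every polynomial statistic of that degree. We also
determine how much influence can be hidden in the independent cascade model.
\end{abstract}

\section{Hidden influence in social networks}
A campaign that reaches a whole on-line community through a small share of its
accounts may want those accounts to go unnoticed. The operator of the network
wants to find them. Recovery of influential nodes has been analyzed on networks
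in which these nodes make no effort to blend in, and it is natural to ask what
happens when they do.

In this work a network is a directed bipartite graph with arcs from $m$ senders
to $n$ receivers, and the problem is to select $k$ senders that reach as many
receivers as possible. This is a case of the NP-hard influence maximization
problem of Kempe, Kleinberg and Tardos \cite{KKT}. Elkin, Pong and Vavasis
\cite{EPV} planted $k$ \emph{influencers} among other senders called
\emph{subordinates}. They gave conditions under which a linear program recovers
the influencers when each receiver has, on average, a bounded number of noise
arcs. Their experiments also show a transition that their theorems do not address.
In \cite[Table 1]{EPV}, recovery succeeds in every trial when $k$ times the density
of noise arcs is at most $0.8$, and fails in every trial when this product is at
least $1$.

We call this product the \emph{noise level} $\kappa$. We keep the arcs of the
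subordinates random, let the influencers choose theirs, and ask how large
$\kappa$ must be before the influencers can hide. Suppose that
$n=k^{\gamma+o(1)}$ and that $m/k$ tends to infinity more slowly than any power
of $k$. The answer is then as follows.
\begin{center}
\begin{tabular}{ll}
number of receivers & critical noise level\\ \hline
$1<\gamma<3/2$ & $v_1=1$\\
$3/2<\gamma<5/2$ & $v_3=2$\\
$5/2<\gamma<7/2$ & $v_5=3.117\ldots$\\
$d<2\gamma<d+2$, $d$ odd & $v_d$\\ \hline
\end{tabular}
\end{center}
The constants $v_d$ were introduced by Selberg \cite{Selberg} in a model of
sieving in which all primes have the same size, and were studied further by Brady
\cite{Brady}. Below the critical level, one added inequality per receiver and a
semidefinite lifting give exact recovery (Theorem~\ref{thm:rec}). Above it, the
Lasserre hierarchy fails whatever the influencers do (Theorem~\ref{thm:sos}), and
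the influencers have a strategy that defeats all statistics of low degree
(Theorem~\ref{thm:hide}). The linear program of \cite{EPV} has threshold exactly
$1$, so for $\gamma<3/2$ it tolerates as much noise as $k^{\Omega(1)}$ levels of
the hierarchy. Our negative results are unconditional, but they concern these two
classes of methods and not all polynomial-time algorithms.

The closest earlier work is on random constraint satisfaction. Allen, O'Donnell
and Witmer \cite{AOW} refute random instances by bounding the predicate with a
polynomial of low degree. Kothari, Mori, O'Donnell and Witmer \cite{KMOW} prove
matching lower bounds from limited independence. Chan, d'Orsi and Xu \cite{CDX}
extend both results to constraints of fixed arity without random negations.
Planting a solution by means of limited independence is studied by Feldman,
Perkins and Vempala \cite{FPV}, and linear relaxations of unplanted random
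covering problems by Arpino, Dmitriev and Grometto \cite{ADG}. We use the method
of \cite{AOW} and the main theorem of \cite{KMOW}. The upper bounds in
\cite{AOW,CDX} estimate the value of a fully random instance up to an additive
error. Exact recovery requires more, since we must exclude every mixture of
influencers and subordinates, down to the exchange of a single sender. We show
that one extremal sieve excludes all mixtures at once, with no loss in the
threshold.

The next section sets up the deterministic model and the sieves.
Section~\ref{sec:rec} treats recovery, and Section~\ref{sec:hide} treats hiding.
Section~\ref{sec:cascade} turns to arcs that transmit only with some probability.

\section{Deterministic model with arbitrary influencers}
The senders consist of a set $I$ of $k$ influencers and $kr$ subordinates, so that
$m=k(r+1)$. We fix $\gamma>1$ and $\kappa>0$ and let $k\to\infty$, with
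\[
 n=k^{\gamma+o(1)},\qquad r\to\infty,\qquad r=k^{o(1)}.
\]
``With high probability'' means with probability tending to $1$. We make two
assumptions.
\begin{itemize}
\item[\bf A1] The arcs leaving the influencers are fixed first. Each influencer
$l$ is adjacent to a set $H_l$ of $h=k^{\gamma-1+o(1)}$ receivers that are adjacent
to no other influencer. The set $G_0$ of receivers adjacent to no influencer has
size $o(hk)$. These arcs are otherwise arbitrary.
\item[\bf A2] Each receiver $j$ independently takes arcs from a uniformly random
set of $K_j$ subordinates. The numbers $K_j$ are arbitrary subject to
$\max_j|K_j/r-\kappa|\to0$.
\end{itemize}
For example, give the influencers disjoint groups of receivers of equal size, and
then add every possible arc independently with probability $\kappa/k$. If
$r/\log k\to\infty$, then with high probability {\bf A1} and {\bf A2} hold after
conditioning on the arcs of the influencers and on the numbers $K_j$.

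Let $A$ be the $m\times n$ adjacency matrix, $\ba_j$ its $j$th column, $\e$ the
vector of ones, and $\x^*$ the indicator vector of $I$. The relaxation of
\cite{EPV} is
\begin{equation}\label{LP}
\begin{array}{rl}
\max\limits_{\x,\bt}&\e^T\bt\\
{\rm s.t.}&\bt\le A^T\x,\quad \bz\le\bt\le\e,\\
&\e^T\x=k,\quad \bz\le\x\le\e.
\end{array}
\end{equation}
The \emph{integer program} is \eqref{LP} with $\x\in\{0,1\}^m$. Since $h$ grows as a
power of $k$, the Chernoff bound shows that with high probability
\begin{equation}\label{G0}
 \max_i\,\sum_{j\in G_0}A_{ij}=o(h).
\end{equation}

We begin with two easy facts. The first is that the influencers cannot hide from
exhaustive search.

\begin{theorem}\label{thm:ip}
Assume {\bf A1} and {\bf A2}. With high probability, $\x^*$ is the only optimal
$\x$ in the integer program. If $\kappa>1$, then for large $k$ the relaxation
\eqref{LP} has an optimal solution that vanishes on $I$.
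\end{theorem}
\begin{proof}
Replace $w\ge1$ given influencers by $w$ given subordinates. Each of the $wh$
receivers in the corresponding sets $H_l$ is lost, independently, with probability
at least $(1-k/(kr-K_j))^{K_j}=e^{-\kappa}+o(1)$. Hence at least $whe^{-\kappa}/2$
of them are lost, except with probability $e^{-\Omega(wh)}$. There are at most
$m^{2w}$ replacements of size $w$, so with high probability this holds for all
replacements of all sizes. By \eqref{G0}, only $o(wh)$ receivers are gained.

For the second claim, give weight $1/r$ to each subordinate. Then
$\ba_j^T\x=K_j/r>1$ for all $j$, so $\bt=\e$ is feasible.
\end{proof}

The constraint $t_j\le\ba_j^T\x$ rests on the fact that $1-z$ is a lower bound for
the indicator of $z=0$. There are better bounds of higher degree. A
\emph{$d$-sieve} is a real polynomial $Q$ of degree at most $d$ with $Q(0)=1$ and
$Q(z)\le0$ for $z=1,2,\ldots$. If $Z_\kappa$ is a Poisson variable of mean
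$\kappa$, then
\[
 \E Q(Z_\kappa)=e^{-\kappa}\bigl(1-R_Q(\kappa)\bigr),\qquad
 R_Q(\kappa):=\sum_{z\ge1}|Q(z)|\frac{\kappa^z}{z!}.
\]
The function $R_Q$ is continuous, strictly increasing and unbounded. Selberg's
constant is
\[
 v_d=\sup\{\kappa:\ R_Q(\kappa)\le1\mbox{ for some $d$-sieve }Q\}.
\]
It is known that $v_5=3.117\ldots$ and that $v_d\sim d/2$; see \cite{Brady}. We do
not use these two facts.

In the next lemma, (a) and (b) belong to the known theory of the model problem and
(d) is standard duality. We include their proofs for completeness. Part (c) is the
inequality that will handle mixtures, with $b$ the fraction of influencers that
have been replaced.

\begin{lemma}\label{lem:sieve}
Let $d\ge1$.
\begin{enumerate}[{\rm (a)}]
\item $v_d$ is finite, and there is a $d$-sieve $Q_d$ with $R_{Q_d}(v_d)\le1$ and
$Q_d(1)=0$.
\item $v_1=1$ and $v_3=2$. For even $d$ we have $v_d=v_{d-1}$, and we take
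$Q_d=Q_{d-1}$.
\item If $\kappa<v_d$ and $c_0=e^{-\kappa}(1-\kappa/v_d)$, then
\[
 \psi(b):=b\,\E Q_d(Z_{b\kappa})+(1-b)\,\E Q_d(1+Z_{b\kappa})\ \ge\ c_0b
 \qquad(0\le b\le1).
\]
\item If $\kappa>v_d$, there are $M$ and $\eta>0$ with the following property.
Whenever the first $d$ moments of a random variable are within $\eta$ of those of
$Z_\kappa$, they are also the moments of a distribution on $\{1,\ldots,M\}$ that
gives each point mass at least $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $0<\kappa<v_d$, the $d$-sieves with $R_Q(\kappa)\le1$ form a nonempty closed
set. It is compact because $Q(1),\ldots,Q(d)$ are bounded on it. These sets are
nested, so some $Q$ lies in all of them. It follows that $v_d<\infty$ and
$R_Q(v_d)\le1$. If $Q(1)<0$, then $Q$ has a factor $1-z/\rho$ with $0<\rho<1$.
Replacing this factor by $1-z$ gives a sieve and increases none of the numbers
$|Q(z)|$, $z\ge1$.

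(b) A sieve of even degree has negative leading coefficient, and hence a factor
$1+z/\rho$ with $\rho>0$. Removing this factor gives a sieve and increases no
$|Q(z)|$. Thus $v_d=v_{d-1}$ for even $d$. By (a), $Q_1=1-z$ and $v_1=1$. The sieve
$Q=(1-z)(z-3)(z-4)/12$ has
$\E Q(Z_\kappa)=1-\kappa+5\kappa^2/12-\kappa^3/12$, which vanishes at $2$, so
$v_3\ge2$. The distribution with mass $2/3$ at $1$ and mass $1/3$ at $4$ has the same
first three moments as $Z_2$. Hence every $3$-sieve has $\E Q(Z_2)\le0$, and
$v_3\le2$.

(c) For $d\le2$ we have $\psi(b)=(1-\kappa)b$. Let $d\ge3$, so that $v:=v_d\ge2$.
Since $Q_d(1)=0$,
\[
 e^{b\kappa}\psi(b)=b\left(1-\sum_{z\ge2}\frac{|Q_d(z)|}{z!}
 \Bigl[\kappa^zb^z+z\kappa^{z-1}(1-b)b^{z-2}\Bigr]\right).
\]
For $z\ge2$ we have $z/v\le z-1$ and $(z-1)(1-b)b^{z-2}\le1-b^{z-1}\le 1-b^z$. The
expression in square brackets is therefore at most
\[
 \frac{\kappa}{v}\,v^z\Bigl[b^z+\frac zv(1-b)b^{z-2}\Bigr]\le\frac\kappa v\,v^z.
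\]
Now $R_{Q_d}(v)\le1$ gives $e^{b\kappa}\psi(b)\ge b(1-\kappa/v)$.

(d) Put $\phi(z)=(z,\ldots,z^d)$ and $\mu=\E\phi(Z_\kappa)$. Suppose that $\mu$ is not
interior to the convex hull of $\phi(1),\phi(2),\ldots$. A separating hyperplane
through $\mu$ then gives a nonzero polynomial $Q$ of degree at most $d$ that is
nonpositive on the positive integers and has $\E Q(Z_\kappa)=0$. This forces
$Q(0)>0$. After scaling, $Q$ is a sieve with $R_Q(\kappa)=1$, contrary to
$\kappa>v_d$.

Thus $\mu$ is interior to the hull, and hence to the hull of
$\phi(1),\ldots,\phi(M)$ for some $M$. If $\eta$ is small and
$\|\mu'-\mu\|_\infty\le\eta$, then $(\mu'-\eta\sum_{z=1}^M\phi(z))/(1-M\eta)$ lies in
the latter hull. This gives the required distribution with moments $\mu'$.
\end{proof}

\section{Exact recovery below the threshold}\label{sec:rec}
Every integer solution satisfies $t_j\le1-Q_d(\ba_j^T\x)$. We make this inequality
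linear in the usual way. A \emph{pseudoexpectation of degree $D$} is a linear
functional $\pE$ on the polynomials in $\x$ of degree at most $D$. It must satisfy
$\pE1=1$, be nonnegative on squares, and vanish on multiples of $x_i^2-x_i$ and of
$\e^T\x-k$. Our relaxation is
\begin{equation}\label{SDP}
\begin{array}{rl}
\max\limits_{\pE,\bt}&\e^T\bt\\
{\rm s.t.}&\bt\le A^T\pE\x,\quad \bt\le\e,\\
&t_j\le1-\pE\,Q_d(\ba_j^T\x),\quad j=1,\ldots,n,\\
&\pE\mbox{ is a pseudoexpectation of degree }2d.
\end{array}
\end{equation}
This is a semidefinite program of size $nm^{O(d)}$. It does not depend on $\kappa$.

The analysis needs an error estimate that is proportional to the distance from
$\x^*$. Put $y_i=1-x_i$ for $i\in I$ and $y_i=x_i$ otherwise, and let
$W=\sum_iy_i$. Then $\pE W=\|\pE\x-\x^*\|_1$. Modulo the constraints,
\[
 W=2\sum_{l\in I}y_l^2,\qquad 2k-W=2\sum_{l\in I}x_l^2 .
\]
By the Markov--Luk\'acs theorem, a polynomial $f$ of degree at most $d$ that is
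nonnegative on $[0,2k]$ equals $Ws_1+(2k-W)s_2$, where $s_1,s_2$ are sums of squares
of degree at most $2\lfloor d/2\rfloor$. Hence
\begin{equation}\label{ML}
 \pE f(W)\ge0,\quad\mbox{and in particular}\quad
 \pE W^q\le(2k)^{q-1}\pE W\quad(1\le q\le d).
\end{equation}
Also $0\le\pE\,y_{i_1}\cdots y_{i_q}\le\pE y_{i_1}$ for $q\le d$, because a polynomial
with values in $\{0,1\}$ equals its own square.

For an $m\times\cdots\times m$ tensor $T$ of order $q\le d$, write
$T(\y)=\langle T,\y^{\otimes q}\rangle$. Let $\|T\|_*$ be the least $C$ such that
$|\pE T(\y)|\le C\,\pE W$ for all $\pE$ of degree $2d$. This is a seminorm, and by
\eqref{ML}
\begin{equation}\label{entry}
 \|T\|_*\le(2k)^{q-1}\max|T_{i_1\ldots i_q}|.
\end{equation}
These inequalities also hold if we instead set $\y=\x$, so that $W=k$. The next
lemma applies to both choices of $\y$. Its treatment of odd $q$ uses the
Cauchy--Schwarz device found in \cite{AOW,BM}.

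\begin{lemma}\label{lem:tensor}
Let $1\le q\le d<2\gamma$ and $h=k^{\gamma-1+o(1)}$. Let $T_j$ be independent random
$0$-$1$ tensors of order $q$, each with at most $L=k^{o(1)}$ nonzero entries. Suppose
that all entries of $\sum_j\E T_j$ are $O(hk^{1-q})$. Then with high probability
$\|\sum_j(T_j-\E T_j)\|_*=o(h)$.
\end{lemma}
\begin{proof}
Write $X\lesssim Y$ for $X\le k^{o(1)}Y$. Put $\bar q=\max(1,q/2)$, fix
$0<\epsilon<\min(1/2,\gamma-\bar q)$, and let $\rho=k^{\epsilon+\bar q-q}$. Since
$hk^{1-q}/\rho\to\infty$, there is an integer $N=O(hk^{1-q}/\rho)$ such that all
entries of $\sum_j\E T_j$ are at most $N\rho$. Let $U$ be a tensor of order $q$ with
independent entries, each the difference of two independent Poisson variables of
mean $\rho/2$. We first show that
\begin{equation}\label{compare}
 \E\Bigl\|\sum_j(T_j-\E T_j)\Bigr\|_*\le4LN\,\E\|U\|_*.
\end{equation}

By symmetrization, the left side is at most $2\,\E\|\sum_j\sigma_jT_j\|_*$, where the
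$\sigma_j$ are independent random signs. Form $\xi_j$ from $\sigma_jT_j$ by keeping at
most one nonzero entry, each being the one kept with probability $1/L$. The
conditional mean of $\xi_j$ is $\sigma_jT_j/L$, so Jensen's inequality gives the bound
$2L\,\E\|\sum_j\xi_j\|_*$.

Next replace each $\xi_j$ by the sum of a Poisson number, of mean $1$, of independent
copies, the first copy being $\xi_j$ itself. Call the total $U'$. Its mean given the
$\xi_j$ is $(1-1/e)\sum_j\xi_j$, so the bound is at most $4L\,\E\|U'\|_*$. By Poisson
splitting, the entries of $U'$ are independent, and each is the difference of two
independent Poisson variables with equal means of at most $N\rho/2$. Adding an
independent centered tensor raises all these means to $N\rho/2$ and does not decrease
the expected seminorm. The result is distributed as a sum of $N$ copies of $U$. This
proves \eqref{compare}.

It now suffices to show that
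\begin{equation}\label{goal}
 \E\|U\|_*\lesssim k^{\epsilon/2+\bar q-1}.
\end{equation}
Indeed, the right side of \eqref{compare} is then $\lesssim hk^{-\epsilon/2}$, and
Markov's inequality applies. We use two facts. First, the maximum of $k^{O(1)}$
Poisson variables with means at most $\lambda$ has $L^s$ norm $\lesssim1+\lambda$ for
each fixed $s$. Second, by \cite[Theorem I]{Tropp}, independent centered matrices
$B_i$ of dimension $k^{O(1)}$ satisfy, in the spectral norm,
\begin{equation}\label{tropp}
 \E\Bigl\|\sum_iB_i\Bigr\|\lesssim\sqrt V+\bigl(\E\max_i\|B_i\|^2\bigr)^{1/2},
\end{equation}
where $V=\max\{\|\sum_i\E B_iB_i^T\|,\|\sum_i\E B_i^TB_i\|\}$.

For $q=1$ we have $\rho=k^\epsilon$, and \eqref{goal} follows from \eqref{entry} and
the Chernoff bound.

For $q=2u$, view $U$ as an $m^u\times m^u$ matrix and apply \eqref{tropp} to its
individual entries. Here $V=\rho m^u\lesssim k^\epsilon$, so
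$\E\|U\|\lesssim k^{\epsilon/2}$. Since $|\pE U(\y)|\le\|U\|\,\pE W^u$, we obtain
\eqref{goal} from \eqref{ML}.

For $q=2u+1\ge3$, slice $U$ along its first index into $m^u\times m^u$ matrices $U_i$.
The Cauchy--Schwarz inequality for $\pE$ gives
\begin{equation}\label{CS}
 \bigl(\pE U(\y)\bigr)^2\le\pE W\cdot\pE\sum_iU_i(\y)^2 .
\end{equation}
Let $B_i$ be the Kronecker product $U_i\otimes U_i$ with the entries in positions
$((\alpha,\alpha),(\beta,\beta))$ set to zero. Every remaining entry is a product of
two distinct entries of $U_i$, so the $B_i$ are independent and centered. Let $\Delta$
be the maximum, over values of the second index of $U$, of the sum of squares of the
entries having that value. Bounding separately the terms kept in $B_i$ and the terms
removed, we get
\begin{equation}\label{split}
 \pE\sum_iU_i(\y)^2\le\Bigl\|\sum_iB_i\Bigr\|\,\pE W^{2u}+\Delta\,\pE W
 \le\Bigl((2k)^{q-2}\Bigl\|\sum_iB_i\Bigr\|+\Delta\Bigr)\pE W.
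\end{equation}
A sum of squares is at most the largest absolute value times the sum of absolute
values. Hence $\E\Delta\lesssim\rho m^{q-1}\lesssim k^{\epsilon+q-2}$.

The absolute row and column sums of $U_i$ are bounded by Poisson variables of mean
$\rho m^u\lesssim1$. Since $\|B_i\|$ is at most the square of the largest such sum,
$\E\max_i\|B_i\|^2\lesssim1$. Two entries of $B_i$ have covariance $\rho^2$ if they are
products of the same unordered pair of entries of $U_i$, and covariance zero otherwise.
Each pair occurs twice in $B_i$. Thus the row sums of $\E B_iB_i^T$ and $\E B_i^TB_i$
are at most $2\rho^2m^{2u}$, and $V\le2\rho^2m^q\lesssim k^{2\epsilon}$. By
\eqref{tropp}, $\E\|\sum_iB_i\|\lesssim k^\epsilon$. Now \eqref{CS} and \eqref{split}
give $\E\|U\|_*^2\lesssim k^{\epsilon+q-2}$, which implies \eqref{goal}.
\end{proof}

We can now prove the recovery theorem.

\begin{theorem}\label{thm:rec}
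Assume {\bf A1} and {\bf A2}. Let $1\le d<2\gamma$ and $\kappa<v_d$, and put
$c_0=e^{-\kappa}(1-\kappa/v_d)$. With high probability, every feasible point of
\eqref{SDP} satisfies
\begin{equation}\label{sharp}
 \e^T\bt\le n-|G_0|-\bigl(c_0/2-o(1)\bigr)\,h\,\|\pE\x-\x^*\|_1 .
\end{equation}
In particular, the optimal value is $n-|G_0|$, and every optimal solution has
$\pE\x=\x^*$. If $\kappa<1$, then with high probability $\x^*$ is also the only
optimal $\x$ in \eqref{LP}.
\end{theorem}
\begin{proof}
Expand
\[
 Q_d(1+z)=\sum_{s=0}^d\alpha_s\binom zs,\qquad
 Q_d(z)-Q_d(1+z)=\sum_{s=0}^d\beta_s\binom zs,
\]
and note that $\alpha_0=\beta_d=0$. Let $Y_j$ be the sum of $y_i$ over the subordinates
adjacent to $j$. For $j\in H_l$ we have $\ba_j^T\x=1-y_l+Y_j$. Hence, modulo the
constraints,
\[
 F:=\sum_{l\in I}\sum_{j\in H_l}Q_d(\ba_j^T\x)
 =\sum_{s=0}^d\sum_{l\in I}\sum_{j\in H_l}(\alpha_s+\beta_sy_l)\binom{Y_j}{s}.
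\]
Here $\binom{Y_j}s$ is the sum of the monomials $\prod_{i\in S}y_i$ over the $s$-sets
$S$ of subordinates adjacent to $j$. A given $S$ occurs with probability
$(1+o(1))(\kappa/k)^s$, uniformly in $j$.

Represent each monomial by one tensor entry. For $1\le s\le d$, the polynomials
$\binom{Y_j}s$ satisfy the hypotheses of Lemma~\ref{lem:tensor} with $q=s$, since $hk$
receivers can contribute to each entry. For $0\le s<d$, the polynomials
$y_l\binom{Y_j}s$ satisfy them with $q=s+1$, since only $h$ receivers can contribute to
each entry. We may therefore replace each sum of tensors by its mean, and by
\eqref{entry} drop the factors $1+o(1)$, at a total cost of $o(h)\pE W$.

Put $b=W/(2k)$. The sums of $y_i$ over the influencers and over the subordinates both
equal $kb$. We conclude that, with high probability and uniformly in $\pE$,
\[
 \pE F=hk\,\pE\psi_k(b)+o(h)\,\pE W,\qquad
 \psi_k(b):=\sum_{s=0}^d(\alpha_s+\beta_sb)\Bigl(\frac\kappa k\Bigr)^s\binom{kb}s .
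\]
Since $\E\binom{Z_\lambda}s=\lambda^s/s!$, the polynomial $\psi_k$ converges
coefficientwise to the polynomial $\psi$ of Lemma~\ref{lem:sieve}(c). Both have degree
at most $d$ and vanish at $0$. Hence $\psi_k(b)\ge(c_0-o(1))b$ on $[0,1]$, and
\eqref{ML} yields
\[
 \pE F\ge(c_0/2-o(1))\,h\,\pE W .
\]

Now sum the constraints of \eqref{SDP}. Use the sieve inequality for
$j\in\bigcup_lH_l$, the inequality $t_j\le\ba_j^T\pE\x$ for $j\in G_0$, and $t_j\le1$
for all other $j$. By \eqref{G0}, the receivers in $G_0$ contribute $o(h)\pE W$. This
proves \eqref{sharp}. Evaluation at $\x^*$ attains the value $n-|G_0|$, which gives
the assertions about optimal solutions.

Finally, let $d=1$. Every $\x$ feasible for \eqref{LP} is the mean of a distribution
on $0$-$1$ vectors of sum $k$. Since $Q_1=1-z$, every feasible point of \eqref{LP} thus
gives a feasible point of \eqref{SDP}, and \eqref{sharp} applies to it.
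\end{proof}

\begin{remark}
By Theorems~\ref{thm:ip} and \ref{thm:rec}, the threshold of \eqref{LP} is $\kappa=1$
for every $\gamma$. This agrees with the transition in \cite[Table 1]{EPV}, although
the forest fire networks used there do not satisfy {\bf A2}.
\end{remark}

\begin{remark}\label{rem:groups}
The subordinates in \cite{EPV} also have arcs inside their interest groups. To allow
for these, let an adversary add arcs from subordinates after the noise is drawn, with
at most $\beta h$ new arcs from each subordinate into $G_0\cup\bigcup_lH_l$. Let
$\Gamma_j$ be the set of senders adjacent to $j$, and add to \eqref{SDP} the
inequalities
\[
 t_j\le1-\pE\,Q_d\Bigl(\sum_{i\in S}x_i\Bigr)+\sum_{i\in\Gamma_j\setminus S}\pE x_i
 \qquad(S\subseteq\Gamma_j).
\]
They are valid because $Q_d\le1$ on the nonnegative integers. Taking $S$ to be the
original set of neighbors changes \eqref{sharp} by at most $\beta h\,\pE W/2$, so
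recovery persists for fixed $\beta<c_0$. The size remains polynomial if the indegrees
are $O(\log k)$.
\end{remark}

\section{On hiding above the threshold}\label{sec:hide}
We show first that, above the threshold, neither further sieves nor a much higher
degree will repair the relaxation. The condition $d+1>2\gamma$ in this section forces
$d\ge2$.

\begin{theorem}\label{thm:sos}
Assume {\bf A2}. Let $d+1>2\gamma$ and $\kappa>v_d$. There is an $\epsilon>0$ such
that, with high probability, some pseudoexpectation of degree
$D=\lfloor k^\epsilon\rfloor$ has $\pE x_l=0$ for all $l\in I$ and
\begin{equation}\label{local}
 \pE\bigl[f^2\,P(\ba_j^T\x)\bigr]\ge0\qquad(j=1,\ldots,n)
\end{equation}
for all polynomials $f$ and $P$ such that $2\deg f+\deg P\le D$ and $P$ is nonnegative
on the positive integers.
\end{theorem}

\begin{remark}
With $P(z)=z-1$ and $\bt=\e$, this is a solution of value $n$ to the Lasserre
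relaxation of degree $D$ of the integer program. With $P=-Q$, it also satisfies every
sieve inequality of degree at most $D$. It is optimal and puts no weight on any
influencer. If $G_0$ is nonempty, then $\x^*$ is not even among the optimal solutions.
\end{remark}

\begin{proof}
We use the main theorem of \cite[Section 2]{KMOW}; see also \cite[Section 3.1]{KOS}.
Let $\tau\ge3$, $0<\zeta<1$ and $1\le B\le k/2$. Take $k$ variables over a finite
alphabet, and sets $N_j$ of variables with $\tau\le|N_j|\le\zeta B$. Let $\mu_j$ be a
distribution on assignments to $N_j$ whose marginal on any $\tau-1$ variables is
uniform. Suppose that
\begin{equation}\label{expand}
 \sum_{j\in J}|N_j|-\Bigl|\bigcup_{j\in J}N_j\Bigr|\le\frac{\tau-\zeta}2\,|J|
 \qquad\mbox{whenever }|J|\le2B.
\end{equation}
The theorem provides a normalized linear functional on polynomials of degree at most
$\zeta B/3$ in the indicators of the values of the variables. It respects the relations
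among these indicators, is nonnegative on squares, and gives weight zero to each
assignment to $N_j$ outside the support of $\mu_j$.

Set $\tau=d+1$ and $B=\lfloor k^{2\epsilon}\rfloor$, with $\zeta$ and $\epsilon$ so small
that $2\gamma/(\tau-\zeta)+4\epsilon<1$. Divide the subordinates in advance into $k$
blocks of size $r$. The variable $\omega_l$ will select one member of block $l$. This
enforces the cardinality constraint locally, an idea used in \cite{KOS}. Let $N_j$ be
the set of blocks containing a neighbor of $j$, and let $\bar K=\max_jK_j=k^{o(1)}$.

Draw the subordinates of $j$ one at a time. Each falls in a block already used with
probability at most $2\bar K/k$. For a fixed integer $C>\gamma$, this happens $C$ or
more times with probability at most $(2\bar K^2/k)^C=o(1/n)$. So with high probability
$|N_j|=(\kappa+o(1))r$ for all $j$.

The moments of the binomial distribution with parameters $|N_j|$ and $1/r$ then tend to
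those of $Z_\kappa$. Lemma~\ref{lem:sieve}(d) gives a distribution on $\{1,\ldots,M\}$
with the same first $d$ moments. Draw $z$ from it, and let $S$ be a uniform $z$-subset
of $N_j$. A given set of $s\le d$ blocks lies in $S$ with probability
$\E\binom zs/\binom{|N_j|}s=r^{-s}$. Thus the events $l\in S$ are $d$-wise independent,
each with probability $1/r$. (This passage from moments to limited independence is
standard; see \cite{BGP}.) Fix one neighbor of $j$ in each block of $N_j$. Let
$\omega_l$ be that neighbor if $l\in S$, and otherwise an independent uniform choice
among the other $r-1$ members. The resulting distribution $\mu_j$ has uniform $d$-wise
marginals, and it always selects a neighbor of $j$.

Next we verify \eqref{expand}. Suppose that a set $J$ of $c\le2B$ receivers violates
it, and call the left side $s$. In the incidence graph between $J$ and the blocks,
delete the blocks of degree less than $2$. If $u$ blocks remain, then $u+s$ edges
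remain. Moreover, $u\le s$ and $c<2s/(\tau-\zeta)<s$. Any given $u+s$ edges are all
present with probability at most $(\bar K/k)^{u+s}$. Hence the expected number of such
graphs with given $c,u,s$ is at most
\[
 n^ck^u\binom{cu}{u+s}\Bigl(\frac{\bar K}k\Bigr)^{u+s}
 \le n^ck^{-s}(3c\bar K)^{2s}
 \le\left[\frac{n^{2/(\tau-\zeta)}(6B\bar K)^2}{k}\right]^s .
\]
The last bracket is $k^{-\Omega(1)}$, and there are at most $s^2$ choices of $(c,u)$.
The sum over $s\ge1$ therefore tends to zero.

Apply the cited theorem. Substitute $0$ for $x_i$ if $i\in I$, and the indicator of
$\omega_l=i$ if $i$ lies in block $l$. Then $x_i^2=x_i$ and $\e^T\x=k$ hold identically,
so we obtain a pseudoexpectation. Write $P(\ba_j^T\x)$ as a linear combination of the
indicators $\chi$ of assignments to $N_j$. If the assignment is in the support of
$\mu_j$, its coefficient is nonnegative and $\pE[f^2\chi]=\pE[(f\chi)^2]\ge0$.
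Otherwise $\pE\chi^2=0$, and so $\pE[f^2\chi]=0$ by Cauchy--Schwarz. All degrees here
are at most $2D+2\bar K\le\zeta B/3$. This proves \eqref{local}.
\end{proof}

Theorem~\ref{thm:sos} holds even for influencers who give themselves away by their
outdegrees. We now show how they can avoid doing so. Let $K=\lceil\kappa r\rceil$, and
consider two random networks.
\begin{enumerate}
\item Under $\PP_0$, each receiver independently takes arcs from a uniform set of $K$
senders. Nothing is planted.
\item Under $\PP_\nu$, the set $I$ is a uniform set of $k$ senders. Each receiver
independently draws $z$ from a distribution $\nu$, and takes arcs from uniform sets of
$z$ influencers and $K-z$ subordinates.
\end{enumerate}
Let $X$ be the number of neighbors of a receiver in a fixed $k$-set under $\PP_0$. This
hypergeometric variable converges to $Z_\kappa$ in distribution and in all moments.
Since $k\log m=o(n)$, Hoeffding's inequality shows that under $\PP_0$, with high
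probability, every set of $k$ senders misses $(e^{-\kappa}+o(1))n$ receivers. If
$\nu(0)=0$, then $I$ misses none under $\PP_\nu$. Any method that finds $I$ must
therefore be able to tell the two networks apart.

Following \cite{BBHLS}, we measure a statistic by the number of samples it combines. A
statistic has \emph{degree at most $D$} if it is a sum of functions, each depending on
the arcs of at most $D$ receivers. This includes all polynomials of degree at most $D$
in the entries of $A$.

\begin{theorem}\label{thm:hide}
Let $d+1>2\gamma$, and let $M$ be fixed. Suppose that $\nu$, which may depend on $k$,
is supported on $\{0,\ldots,M\}$ and has the same first $d$ moments as $X$. Then there
is an $\epsilon>0$ such that, uniformly over statistics $f$ of degree at most
$D=\lfloor k^\epsilon\rfloor$,
\begin{equation}\label{lowdeg}
 |\E_\nu f-\E_0f|\le o(1)\sqrt{{\rm Var}_0f}.
\end{equation}
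If $\kappa>v_d$, then such a $\nu$ can be chosen so that, with high probability,
{\bf A1} and {\bf A2} hold with $G_0=\emptyset$ and $h=\Omega(n/k)$.
\end{theorem}
\begin{proof}
For the last assertion, take $\nu$ from Lemma~\ref{lem:sieve}(d). Then $\nu(0)=0$ and
$\nu(1)\ge\eta$, so the Chernoff bound gives {\bf A1} with
$h=\lfloor\eta n/(2k)\rfloor$. Given the arcs of the influencers, {\bf A2} holds with
$K-M\le K_j\le K$.

We turn to \eqref{lowdeg}. Given $I$, the likelihood ratio for the neighbor set $S$ of
one receiver is $1+\lambda_I(S)=\nu(z)/\PP(X=z)$, where $z=|S\cap I|$. Take inner
products with respect to a uniform $K$-set $S$. Then
\[
 \|\lambda_I\|^2\le\max_{z\le M}1/\PP(X=z)\le C
\]
for a constant $C$. Averaging a polynomial of degree at most $d$ in the indicator vector
of $S$ over the permutations that preserve $I$ gives a polynomial of degree at most $d$
in $|S\cap I|$. Since the moments match, $\lambda_I$ is orthogonal to all polynomials of
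degree at most $d$.

The likelihood ratio of the whole network is $\sum_J\E_I\prod_{j\in J}\lambda_I(S_j)$,
where $J$ ranges over sets of receivers and $S_j$ is the neighbor set of $j$. These
terms are mutually orthogonal under $\PP_0$, and those with $|J|>D$ are orthogonal to
$f$. By Cauchy--Schwarz,
\begin{equation}\label{series}
 |\E_\nu f-\E_0f|^2\le{\rm Var}_0f\cdot\sum_{c=1}^D\binom nc\,
 \E_{I,I'}\bigl[\langle\lambda_I,\lambda_{I'}\rangle^c\bigr],
\end{equation}
where $I$ and $I'$ are independent uniform $k$-sets.

We use the following standard facts about the Johnson scheme
\cite[Chapters 4 and 6]{CST}, valid since $K\le k\le m/2$. The functions on $K$-sets
split into orthogonal irreducible representations $V_0,\ldots,V_K$ of the symmetric
group, where $V_0\oplus\cdots\oplus V_s$ consists of the polynomials of degree at most
$s$. The vectors of $V_s$ fixed by the stabilizer of $I$ form a line. The normalized
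inner product of such a vector with its image under a permutation taking $I$ to $I'$ is
the spherical function
\[
 \varphi_s(I,I')=\E\prod_{u=1}^s\bigl({\bf1}[i_u\in I']-{\bf1}[i'_u\in I']\bigr).
\]
Here the $i_u$ are drawn without replacement from $I$, and the $i'_u$ without
replacement from its complement. (As a function of $I'$, each product lies in the
$s$th irreducible component. The average is invariant under the stabilizer and equals
$1$ at $I'=I$, which characterizes the spherical function.) It follows that
\[
 \langle\lambda_I,\lambda_{I'}\rangle=\sum_{s=d+1}^Kw_s\,\varphi_s(I,I'),
 \qquad w_s\ge0,\quad\sum_sw_s\le C.
\]

Fix $I$ and $s_1,\ldots,s_c\in\{d+1,\ldots,K\}$, and put $N=s_1+\cdots+s_c\le DK$. The
product $\varphi_{s_1}\cdots\varphi_{s_c}$ is an average of products over $N$ random
pairs $(i_u,i'_u)$. Suppose that some pair is disjoint from all the others. Exchanging
its two members preserves the distribution of $I'$ and reverses the sign of the product,
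so the mean over $I'$ is zero. If there is no such pair, then at least $N$ of the $2N$
draws have a value that occurs more than once, and hence at least $N/2$ draws repeat an
earlier value. Each draw does so with conditional probability at most
$N/(k-K)\le2N/k$. Therefore
\[
 \bigl|\E_{I'}\,\varphi_{s_1}\cdots\varphi_{s_c}\bigr|
 \le2^{2N}(2N/k)^{N/2}\le(32DK/k)^{(d+1)c/2}.
\]
The sum in \eqref{series} is thus at most
$\sum_{c\ge1}\bigl[Cn(32DK/k)^{(d+1)/2}\bigr]^c$. This tends to zero when
$(1-\epsilon)(d+1)>2\gamma$.
\end{proof}

To obtain the table in Section 1, let $d$ be odd with $d<2\gamma<d+2$.
Theorem~\ref{thm:rec} applies with this $d$. Theorems~\ref{thm:sos} and
\ref{thm:hide} apply with $d+1$ in place of $d$, and $v_{d+1}=v_d$ by
Lemma~\ref{lem:sieve}(b).

\section{Independent cascade model}\label{sec:cascade}
Suppose now that each arc transmits independently with probability $p\in(0,1]$. The
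expected number of receivers missed by a $0$-$1$ vector $\x$ is
\[
 g(\x)=\sum_j(1-p)^{\ba_j^T\x},
\]
with $0^0=1$. Under $\PP_0$, Hoeffding's inequality again shows that with high
probability every $k$-set has $g(\x)=(e^{-p\kappa}+o(1))n$. We ask how much better a
planted set can do without being detected. Define
\[
 \Phi_d=\sup\bigl\{\E Q(Z_\kappa):\ \deg Q\le d,\ \
 Q(z)\le(1-p)^z\mbox{ for }z=0,1,\ldots\bigr\}.
\]
This is the counterpart, for growing arity and an exact cardinality constraint, of the
limited-independence value in \cite{KMOW,CDX}.

\begin{theorem}\label{thm:cascade}
Let $d<2\gamma<d+1$ and $\delta>0$.
\begin{enumerate}[{\rm (a)}]
\item There is a semidefinite program of polynomial size whose value is a lower bound
for $g$ over all $k$-sets in every network, and exceeds $(\Phi_d-\delta)n$ with high
probability under $\PP_0$. It therefore distinguishes $\PP_0$ from all networks that
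contain a $k$-set with $g\le(\Phi_d-\delta)n$.
\item There is a $\nu$ such that \eqref{lowdeg} holds and, with high probability under
$\PP_\nu$, $g(\x^*)\le(\Phi_d+\delta)n$.
\end{enumerate}
Moreover, $\Phi_d<e^{-p\kappa}$, and
$\Phi_2=(1-p)^{\lfloor\kappa\rfloor}\bigl(1-p(\kappa-\lfloor\kappa\rfloor)\bigr)$.
\end{theorem}
\begin{proof}
Let $\phi$ and $\mu$ be as in the proof of Lemma~\ref{lem:sieve}(d). A nonzero
polynomial that is nonpositive at $0,1,2,\ldots$ has negative Poisson mean. Hence $\mu$
is interior to the convex hull of $\phi(0),\phi(1),\ldots$. For $\mu'$ in this hull, let
$\Psi(\mu')$ be the infimum of $\E(1-p)^Z$ over finitely supported nonnegative integer
variables $Z$ with $\E\phi(Z)=\mu'$. The function $\Psi$ is convex and finite, and
clearly $\Phi_d\le\Psi(\mu)$. A subgradient at $\mu$ gives an affine function
$\ell\le\Psi$ with $\ell(\mu)=\Psi(\mu)$. The polynomial $Q=\ell\circ\phi$ is admissible
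in the definition of $\Phi_d$, so $\Phi_d=\Psi(\mu)=\E Q(Z_\kappa)$. No polynomial agrees
with $(1-p)^z$ at all nonnegative integers, and hence $\Phi_d<e^{-p\kappa}$.

For (a), minimize $\pE\sum_jQ(\ba_j^T\x)$ over pseudoexpectations of degree $2d$. This is
a lower bound for $g$ over $k$-sets. Lemma~\ref{lem:tensor}, with $\y=\x$ and $h=n/k$,
shows that with high probability under $\PP_0$, uniformly in $\pE$,
\[
 \pE\sum_j\binom{\ba_j^T\x}s=n\,\E\binom Xs+o(n)\qquad(1\le s\le d).
\]
The value of the program is thus $(\Phi_d+o(1))n$.

For (b), use the continuity of $\Psi$ at $\mu$ to choose a simplex with $\mu$ in its
interior and $\Psi<\Phi_d+\delta/2$ at each vertex. Realize each vertex by a finitely
supported distribution with $\E(1-p)^Z<\Phi_d+\delta/2$. For large $k$, some mixture
$\nu$ of these distributions has the first $d$ moments of $X$. Theorem~\ref{thm:hide}
gives \eqref{lowdeg}, and Hoeffding's inequality gives the bound on $g(\x^*)$.

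Finally, let $Z$ have mean $\kappa$ and take only the values $\lfloor\kappa\rfloor$ and
$\lfloor\kappa\rfloor+1$. The line interpolating $(1-p)^z$ at these two points is
admissible by convexity, so $\Phi_2\ge\E(1-p)^Z$. Every admissible $Q$ of degree at most
$2$ is concave, and ${\rm Var}\,Z\le\kappa$. Hence
$\E Q(Z_\kappa)\le\E Q(Z)\le\E(1-p)^Z$, which proves the formula for $\Phi_2$.
\end{proof}

For example, take $p=1/2$, $\kappa=2$ and $\gamma<3/2$. The best $k$ senders of a random
network reach about $63\%$ of the receivers. A planted set can reach any fixed share
below $75\%$ while satisfying \eqref{lowdeg}, and any fixed share above $75\%$ is
detected by a semidefinite program.

\section{Conclusions}
We have asked when planted influencers can conceal themselves among random senders. With
$k^\gamma$ receivers, a semidefinite program can certify the moments of order less than
$2\gamma$ of the number of selected senders adjacent to a receiver. If these moments
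force some receivers to be missed, the program recovers the influencers exactly. If they
do not, the influencers can imitate them. The boundary between the two cases is Selberg's
sifting limit.

One question left open is the behavior on the boundary, where $\kappa=v_d$ or $2\gamma$
is an odd integer. A second is the form of the threshold when $r$ is a positive power of
$k$, since our estimates lose powers of $r$.

A third question is whether the extension in Remark~\ref{rem:groups} can be carried out
in polynomial size for larger indegrees. Finally, Theorem~\ref{thm:cascade} concerns
detection only. We do not know whether an influential set that can be detected in the
cascade model can always be recovered.

\begin{thebibliography}{99}
\bibitem{AOW} S.~R. Allen, R.~O'Donnell, and D.~Witmer.
How to refute a random CSP. In {\em Proceedings of FOCS}, 2015. arXiv:1505.04383.

\bibitem{ADG} G.~Arpino, D.~Dmitriev, and N.~Grometto.
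Greedy heuristics and linear relaxations for the random hitting set problem.
In {\em Proceedings of APPROX/RANDOM}, 2024.

\bibitem{BM} B.~Barak and A.~Moitra.
Noisy tensor completion via the sum-of-squares hierarchy.
In {\em Proceedings of COLT}, 2016.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled.
On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{Brady} Z.~E. Brady.
{\em Sieves and iteration rules}. PhD thesis, Stanford University, 2017.

\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm.
Statistical query algorithms and low-degree tests are almost equivalent.
In {\em Proceedings of COLT}, 2021.

\bibitem{CST} T.~Ceccherini-Silberstein, F.~Scarabotti, and F.~Tolli.
{\em Harmonic Analysis on Finite Groups}. Cambridge University Press, 2008.

\bibitem{CDX} S.~O. Chan, T.~d'Orsi, and J.~Xu.
Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

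\bibitem{EPV} L.~Elkin, T.~K. Pong, and S.~A. Vavasis.
Convex relaxation for finding planted influential nodes in a social network.
arXiv:1307.4047, 2013.

\bibitem{FPV} V.~Feldman, W.~Perkins, and S.~Vempala.
On the complexity of random satisfiability problems with planted solutions.
In {\em Proceedings of STOC}, 2015.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In {\em Proceedings of KDD}, pages 137--146, 2003.

\bibitem{KMOW} P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer.
Sum of squares lower bounds for refuting any CSP.
In {\em Proceedings of STOC}, 2017. arXiv:1701.04521.

\bibitem{KOS} P.~K. Kothari, R.~O'Donnell, and T.~Schramm.
SOS lower bounds with hard constraints: think global, act local.
arXiv:1809.01207, 2018.

\bibitem{Selberg} A.~Selberg.
Lectures on sieves. In {\em Collected Papers, Volume II}. Springer, 1991.

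\bibitem{Tropp} J.~A. Tropp.
The expected norm of a sum of independent random matrices: an elementary approach.
arXiv:1506.04711, 2015.
\end{thebibliography}
\end{document}
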